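# Delay Objectives for Which a Stronger Driver Never Needs a Narrower Wire

Claude

*Autonomous unpublished manuscript*

## Abstract

Cong and Koh proved that, for a weighted sum of Elmore delays, strengthening the driver of a routing tree never narrows an optimally sized wire. We ask which other objectives have this property on every tree, with arbitrary segment lengths, sink loads and sink deadlines. We answer the question for all continuous, nondecreasing, quasiconvex functions of the sink latenesses that increase strictly when all sinks are delayed.

Up to an increasing transformation, the answer is as follows. If the widths range over an interval and at least three sinks are critical, the objectives with the property are exactly the weighted sums, the log-sum-exp means, and the maximum lateness with offsets. With two critical sinks, they are exactly those that commute with a common shift of the latenesses. If the widths come from a finite library with at least two members, only weighted sums remain. As a consequence, for interval widths and a fixed number of driver stages, the designs that optimally trade power against maximum lateness are nested.

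## 1 Introduction

The driver and the wires of a net have to be sized together, because the best choice of either depends on the other. The task is much easier when the direction of this dependence is known. The solution for one driver then bounds the solution for another, segment by segment. For a net with several sinks, the designer must also decide how to combine the sink delays into one number. This paper studies how that decision affects the dependence.

Two kinds of objective are common. The first is a weighted sum of Elmore delays with fixed weights. Cong and Leung [6] established its separability, monotone and dominance properties. Cong and He [4] extended them to nets with several sources, and Chu and Wong [2, 3] gave fast algorithms for continuous widths.

The second kind is the maximum delay, or a deadline at each sink. Sapatnekar [14] observed that separability fails in this case. Such problems are solved by convex programming [7, 9, 14], or reduced to a sequence of weighted-sum problems by Lagrangian relaxation [1, 2].

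The closest earlier result is the *DS/WS relation* of Cong and Koh [5, Theorem 5]. For a weighted sum, the optimal widths for a stronger driver dominate those for a weaker one. Their algorithms for simultaneous driver and wire sizing (SDWS) rest on it. Lagrangian relaxation does not carry the relation over to the maximum delay, since the sink weights then change with the driver. We know of no earlier work asking which objectives obey it.

We give a complete classification for the objectives described in the abstract (Theorem 1). It has three main parts.

- For interval widths, the relation holds for the maximum lateness and for its log-sum-exp smoothing.
- With three or more critical sinks, these and the weighted sum are the only possibilities. The relation fails, for example, for the average of the two worst sinks out of three.
- If the set of widths has any gap, the weighted sum is the only possibility.

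Several ideas are borrowed. Convexity in logarithmic variables comes from [7], recursion on a weighted upstream resistance appears in [3], and our exchange arguments are of the kind developed by Topkis [15]. That separability and shift invariance lead to exponential means is a classical theme [8, 10, 12], and Lemma 5 produces a version of Luce's independence of irrelevant alternatives [11]. What is new is that the DS/WS relation forces these conditions, without any smoothness assumption, and that for interval widths they suffice.

Section 2 formulates the problem and states the classification. Sections 3 and 4 prove sufficiency and necessity. Section 5 gives consequences for SDWS and examples, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Interconnect Model

A *net* is a tree rooted at a source, with sinks $N_1,\dots,N_m$. Sinks may be placed at any nodes, and every leaf carries one. Sink $N_i$ has a positive load capacitance and a deadline $q_i\in\mathbb R$.

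Segment $E$ has length $\ell_E>0$ and a uniform width $w_E\in\Omega$. The *width set* $\Omega\subset(0,\infty)$ is compact, with extreme elements $w_{\min}<w_{\max}$. The resistance and capacitance of $E$ are $r_0\ell_E/w_E$ and $\ell_E(c_0w_E+c_1)$, where $r_0,c_0>0$ and $c_1\ge0$ are fixed. By changing units other than that of time, we may call any chosen width 1 and write

$$r_E=\ell_E/w_E,\qquad c_E=\ell_E(w_E+f),\qquad f\ge 0 .$$

For a width assignment $\mathcal W$, let $C(\mathcal W)$ be the total capacitance, including loads, and let $C_E$ be the capacitance strictly downstream of $E$. With driver resistance $R$, the wire delay and the *lateness* of $N_i$ are

$$\tau_i=\sum_{E\text{ on the path to }N_i} r_E\Big(\frac{c_E}{2}+C_E\Big),\qquad x_i=R\,C(\mathcal W)+\tau_i-q_i. \tag{1}$$

As functions of the logarithms of the widths, each $\tau_i$ is convex and $C$ is strictly convex. We say that $\mathcal W$ *dominates* $\mathcal W'$ if $w_E\ge w'_E$ for all $E$.

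### 2.2 Delay Measures

Write $\mathbf 1$ for the all-ones vector, $\mathbf 1_S$ for the indicator of a set $S$, and $\mathbf e_i$ for a unit vector.

**Definition 1** *A* delay measure *is a continuous nondecreasing function $\Phi:\mathbb R^m\to\mathbb R$ with convex sublevel sets, such that $\Phi(x+a\mathbf 1)>\Phi(x)$ for $a>0$. A sink is* critical *if $\Phi$ depends on its coordinate.*

An assignment is *optimal for $R$* if it minimizes $\Phi(x)$. Composing $\Phi$ with the inverse of $a\mapsto\Phi(a\mathbf 1)$ changes no optimum. We therefore always normalize so that $\Phi(a\mathbf 1)=a$.

**Definition 2** *A* mean *is a convex nondecreasing function $\varphi$ with $\varphi(x+a\mathbf 1)=\varphi(x)+a$ for all $x$ and $a$.*

A mean is Lipschitz and differentiable almost everywhere (a.e.), and its subgradients are probability vectors. We use standard facts about convex functions from [13].

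The *exponential means* are the functions

$$\sum_{i\in Z}\mu_ix_i,\qquad \frac1\beta\log\sum_{i\in Z}\mu_ie^{\beta x_i}\quad(\beta>0),\qquad \max_{i\in Z}\,(x_i-b_i). \tag{2}$$

Here $Z$ is a nonempty set of sinks, the $\mu_i$ are positive with sum 1, and $\min_i b_i=0$. The first is the *weighted sum* used in [5].

### 2.3 The Classification Problem

**Formulation 1** *The* DS/WS relation *holds for $(\Phi,\Omega)$ if, for every net with $m$ sinks and all $0<R<R'$, every optimal assignment for $R$ dominates every optimal assignment for $R'$. Determine all such pairs.*

A *reversal* consists of a net, resistances $R<R'$, and a segment that is narrower in every optimum for $R$ than in every optimum for $R'$. No tie-breaking rule can remove a reversal.

**Theorem 1 (Classification)** *Let $\Phi$ be a normalized delay measure.*

*(a) If $\Omega$ is an interval, the DS/WS relation holds if and only if $\Phi$ is an exponential mean, or a mean with at most two critical sinks.*

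*(b) If $\Omega$ is not an interval, the DS/WS relation holds if and only if $\Phi$ is a weighted sum.*

*In every other case there is a reversal.*

## 3 Measures That Satisfy the DS/WS Relation

Sufficiency in Theorem 1(b) is essentially the theorem of [5]. The Appendix gives a short proof for our model. In this section $\Omega$ is an interval.

### 3.1 Decomposition of the Objective

Every net can be built from single sinks by two operations. An *extension* attaches a segment above the source, and its upper end becomes the new source. A *join* identifies the sources of two nets.

**Definition 3** *A function $\theta(\mathcal W)$ is* decomposable *if it is obtained along such a construction as follows, where subscripts 1 and 2 refer to the constituent nets.*

- *For a single sink, $\theta$ is constant.*
- *For an extension by $E$, $\theta=r_E(c_E/2+C_1)+\theta_1$.*
- *For a join, $\theta=\varphi(\theta_1,\theta_2)$ for some mean $\varphi$ of two variables.*

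**Lemma 1** *If $\Phi$ is an exponential mean, or a mean with at most two critical sinks, then $\theta=\Phi(\tau-q)$ is decomposable on every net.*

**Proof:** For an exponential mean, assign to each subnet the expression in (2) restricted to its critical sinks, with delays measured from its own source. For a weighted sum, also divide by the total weight of those sinks. The join functions are then a convex combination, $\beta^{-1}\log(e^{\beta y_1}+e^{\beta y_2})$, and $\max(y_1,y_2)$, respectively. If one part of a join has no critical sink, use the projection onto the other part.

With at most two critical sinks, use $\Phi$ itself at the join that unites them, if there is one, and projections at all other joins. □

For these measures, $\Phi(x)=RC+\theta$. Any decomposable $\theta$ is convex in the logarithms of the widths, so $RC+\theta$ has a unique minimizer $\mathcal W(R)$. Let $\mathcal W(\infty)$ be the minimum-width assignment.

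Call a net with its function $\theta$ *nested* if $\mathcal W(R)$ dominates $\mathcal W(R')$ whenever $0<R<R'\le\infty$. In a nested net, $\mathcal W(R')$ has no more capacitance than $\mathcal W(R)$. Optimality of $\mathcal W(R)$ therefore gives

$$\theta(\mathcal W(R))\le\theta(\mathcal W(R')). \tag{3}$$

When proving that a net is nested, the case $R'=\infty$ is trivial.

### 3.2 Relation between Driver Resistance and Optimal Widths

**Lemma 2 (Extension)** *An extension of a nested net is nested.*

**Proof:** Let $V(R)=\min(RC_1+\theta_1)$, a concave function of $R$. Give the new segment width $w$, resistance $r(w)$ and capacitance $c(w)$. The best assignment below it is $\mathcal W_1(R+r(w))$, with total cost

$$G(R,w)=Rc(w)+\tfrac12r(w)c(w)+V(R+r(w)).$$

Let $w,w'$ be optimal for $R<R'$, and put $r=r(w)$ and $r'=r(w')$. Then

$$\begin{aligned}0&\le G(R,w')+G(R',w)-G(R,w)-G(R',w')\\&=-(R'-R)\big(c(w')-c(w)\big)+\big[V(R+r')+V(R'+r)-V(R+r)-V(R'+r')\big].\end{aligned}$$

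If $w<w'$, the first term is negative. Also $r'<r$, so the bracket is nonpositive by concavity. This is a contradiction, and hence $w\ge w'$. It follows that $R+r<R'+r'$, so dominance also holds below the new segment. □

At a join, the weights of the two branches move with the driver. The next proof shows that they cannot move enough to narrow a wire.

**Lemma 3 (Join)** *A join of nested nets is nested, for every mean $\varphi$.*

**Proof:** Minimize $R(C_1+C_2)+\varphi(y_1,y_2)$ subject to $\theta_j\le y_j$ for $j=1,2$. In logarithmic widths this is a convex program satisfying Slater's condition. Its Lagrange multipliers form a vector $p\in\partial\varphi(\theta_1,\theta_2)$, and the optimal assignment of part $j$ minimizes $RC_j+p_j\theta_j$. That assignment is thus $\mathcal W_j(R/p_j)$, where $R/0=\infty$.

Use primes for the corresponding quantities at $R'>R$. By symmetry it suffices to treat part 1. If $R/p_1\le R'/p_1'$, dominance follows because part 1 is nested.

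Otherwise $p_1'>p_1$. Since $p$ and $p'$ are probability vectors, $p_2'<p_2$, and so $R/p_2<R'/p_2'$. By (3), $\theta_1'\le\theta_1$ and $\theta_2\le\theta_2'$. Monotonicity of the subdifferential gives

$$0\le(p_1'-p_1)\big[(\theta_1'-\theta_1)+(\theta_2-\theta_2')\big].$$

Both differences in the bracket are nonpositive, so $\theta_1=\theta_1'$.

Now $\mathcal W_1(R/p_1)$ has the same value of $\theta_1$ as $\mathcal W_1(R'/p_1')$, and no more capacitance. By uniqueness of the optimum for $R'/p_1'$, the two assignments are equal. □

Induction on the construction of the net yields the following result.

**Theorem 2 (DS/WS Relation)** *If $\Omega$ is an interval and $\theta$ is decomposable, then $\mathcal W(R)$ dominates $\mathcal W(R')$ for all $R<R'$.* □

With Lemma 1, this proves sufficiency in Theorem 1(a). The proof is unchanged if each segment has its own technology constants and its own interval of widths.

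## 4 Measures That Violate the DS/WS Relation

If $\Omega$ is an interval, choose the unit of width so that 1 is an interior point. Otherwise choose $u<v$ in $\Omega$ with no element of $\Omega$ between them, and scale so that $uv=1$. In both cases,

$$\text{all minimizers of } w+z/w \text{ on }\Omega\text{ are }\begin{cases}<1&\text{if }0\le z<1,\\ >1&\text{if }z>1.\end{cases} \tag{4}$$

Each construction below uses a *probe*, a very short segment leading to one sink. Its optimal width records the weight that $\Phi$ currently gives that sink.

For convenience we place some sinks at the source or at an internal node. By compactness, a reversal persists if each sink is moved to the end of its own sufficiently short segment.

### 4.1 Invariance under a Common Shift

**Lemma 4** *If there is no reversal, then $\Phi$ is a mean.*

**Proof:** Let $\delta_s(x)$ be the unique $a$ with $\Phi(x-a\mathbf 1)=s$. Since $\{\Phi\le s\}$ is convex, $\delta_s$ is a mean. It depends continuously on $s$, and $\delta_s(x)>0$ exactly when $\Phi(x)>s$.

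Let $s<s'$. Suppose that $\delta_s$ and $\delta_{s'}$ are differentiable at a point $y$, with different gradients $\lambda$ and $\lambda'$. Put

$$x=y-\delta_s(y)\mathbf 1,\qquad x'=y-\delta_{s'}(y)\mathbf 1=x+a\mathbf 1,$$

where $a>0$. Then $\nabla\delta_s(x)=\lambda$ and $\nabla\delta_{s'}(x')=\lambda'$. Both are probability vectors, so we can choose $i$ and $L>0$ with $\lambda_iL<1<\lambda_i'L$.

Attach $N_i$, with load $L$, to the source by a probe of length $\varepsilon$. Put the other sinks at the source, and let $K$ be the total of all loads. Set

$$R'=1,\qquad R=1-a/K,\qquad q=K\mathbf 1-x',$$

with $K$ so large that $\lambda_iL<R$. For driver $R$ and probe width $w$, the lateness vector is

$$X(w)=x+\varepsilon\big(R(w+f)\mathbf 1+(L/w)\mathbf e_i\big)+O(\varepsilon^2).$$

We claim that every limit $w^*$ of optimal widths $w_\varepsilon$, as $\varepsilon\to0$, minimizes $H(w)=Rw+\lambda_iL/w$ on $\Omega$. Suppose instead that $H(w)<H(w^*)$. Let $s_\varepsilon=\Phi(X(w))$, and let $\nu_\varepsilon$ be a subgradient of $\delta_{s_\varepsilon}$ at $X(w)$. Passing to the limit in the subgradient inequality shows that every limit of $\nu_\varepsilon$ lies in $\partial\delta_s(x)=\{\lambda\}$. Hence, for small $\varepsilon$ along the sequence,

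$$\delta_{s_\varepsilon}(X(w_\varepsilon))\ge\nu_\varepsilon\cdot\big(X(w_\varepsilon)-X(w)\big)=\varepsilon\big(H(w^*)-H(w)+o(1)\big)>0 .$$

This says that $\Phi(X(w_\varepsilon))>\Phi(X(w))$, contradicting optimality. The claim follows.

By (4), all optimal widths for $R$ are below 1 when $\varepsilon$ is small. The same argument at $x'$ shows that all optimal widths for $R'$ are above 1. This is a reversal.

Thus $\nabla\delta_s=\nabla\delta_{s'}$ a.e., and the Lipschitz function $\delta_s-\delta_{s'}$ is constant. Since $\delta_s(0)=-s$, we get $\delta_s=\delta_0-s$. Taking $s=\Phi(x)$ gives $\Phi(x)=\delta_0(x)$ for every $x$. □

From now on $\Phi$ is a mean, so the objective is $RC+\Phi(\tau-q)$.

### 4.2 Independence of the Other Sinks

Behind a highly resistive trunk, a probe responds almost only to its sink's share of the weight below that trunk. We use the driver to change the delays of the other sinks.

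**Lemma 5** *Suppose there is no reversal. Let $\Phi$ be differentiable at points $x\le x'$ that agree in coordinates $i\ne j$, with gradients $\lambda$ and $\lambda'$. If $\Lambda=\lambda_i+\lambda_j$ and $\Lambda'=\lambda_i'+\lambda_j'$ are positive, then $\lambda_i/\Lambda=\lambda_i'/\Lambda'$.*

**Proof:** Suppose not. Exchanging $i$ and $j$ if necessary, choose $p$ with $\lambda_i/\Lambda<p<\lambda_i'/\Lambda'$. Build a net in four steps.

1. Give each sink $N_n$, $n\ne i,j$, load 1. If $x_n=x_n'$, put it at the source. Otherwise attach it to the source by a *switch* segment of length $\ell_n$. At width $w$ its wire delay is $A_n/w+\ell_n^2/2$, where $A_n=\ell_n(1+f\ell_n/2)$. Choose $\ell_n$ so that $A_n(1/w_{\min}-1/w_{\max})=x_n'-x_n$.

2. Choose $R'\ge1$ with $R'\ell_nw_{\min}^2\ge A_n$ for all switches. Choose $\rho$ so large that $\lambda_i'\rho/p>R'+\rho\Lambda'$.

3. Attach $N_j$ to the source by a *trunk* of length $\rho w_{\max}$, and give it a load of at least $R'w_{\max}^2/\Lambda'$. Attach $N_i$, with load $L=\rho/p$, to $N_j$ by a probe of length $\varepsilon$.

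4. Choose the deadlines so that $\tau-q=x'$ when $\varepsilon=0$, the trunk has width $w_{\max}$, and the switches have width $w_{\min}$. Widening all switches to $w_{\max}$ then gives $\tau-q=x$.

For driver $R'$, convexity bounds the objective $J$ from below by

$$\hat J=R'C+\Phi(x')+\lambda'\cdot(\tau-q-x').$$

By steps 2 and 3, $\hat J$ is nondecreasing in each switch width and nonincreasing in the trunk width. Let $\mathcal W'[w]$ have trunk width $w_{\max}$, switch widths $w_{\min}$, and probe width $w$. Every assignment with probe width $w$ then has $J\ge\hat J(\mathcal W'[w])$.

By differentiability at $x'$, both $J(\mathcal W'[w])$ and $\hat J(\mathcal W'[w])$ equal

$$B_\varepsilon+\varepsilon\big((R'+\rho\Lambda')w+\lambda_i'L/w\big)+o(\varepsilon),$$

uniformly in $w$, with $B_\varepsilon$ independent of $w$. As $\varepsilon\to0$, the optimal probe widths therefore accumulate only at minimizers of $w+z'/w$, where

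$$z'=\frac{\lambda_i'L}{R'+\rho\Lambda'}>1.$$

Now take $R=\varepsilon^2$. Then $RC=O(\varepsilon^2)$, and $\lambda\cdot\tau$ is nonincreasing in the trunk and switch widths. Repeat the argument with the tangent plane at $x$ and the switches at $w_{\max}$. The optimal probe widths accumulate only at minimizers of $w+z/w$, where $z=\lambda_iL/(\rho\Lambda)<1$.

By (4), a small $\varepsilon$ gives a reversal. □

### 4.3 Identification of the Measure

Write $\lambda(x)=\nabla\Phi(x)$ and $\lambda_S=\sum_{i\in S}\lambda_i$. If $S$ contains a critical sink, put $\kappa_S=\lim_{M\to\infty}\Phi(M\mathbf 1_S)/M$. For every bounded set $B$,

$$\lambda_S\to\kappa_S>0\quad\text{uniformly over the differentiability points of }B+M\mathbf 1_S,\text{ as }M\to\infty. \tag{5}$$

Indeed, the subgradient inequality gives $\lambda_S\le\kappa_S$ everywhere. Since $\lambda_S$ is positive somewhere, $\kappa_S>0$. At a point $y\in B+M\mathbf 1_S$, the inequality $\lambda\cdot y\ge\Phi(y)-\Phi(0)$ gives $M\lambda_S\ge\Phi(M\mathbf 1_S)-O(1)$.

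**Lemma 6** *Suppose there is no reversal, and let $i\ne j$ be critical. There is a nondecreasing $h_{ij}:\mathbb R\to[0,\infty]$ such that $\lambda_i(x)/\lambda_j(x)=h_{ij}(x_i-x_j)$ for a.e. $x$ with $\lambda_i(x)+\lambda_j(x)>0$.*

**Proof:** Let $S=\{i,j\}$ and $P_s=\{x:x_i-x_j=s\}$. Call $s$ *good* if $\Phi$ is differentiable at a.e. point of $P_s$. By Fubini's theorem, a.e. $s$ is good. Fix a good $s$ and a ball $B$ within $P_s$.

Take two differentiability points in $P_s$ with $\lambda_S>0$. Shifting along $\mathbf 1$ preserves gradients, so assume that both have $j$th coordinate 0. Take a third differentiability point in $B+M\mathbf 1_S$ and shift it likewise. For large $M$ it lies below the first two and agrees with them on $S$. It also has $\lambda_S>0$, by (5). By Lemma 5, all three points have the same share $\lambda_i/\lambda_S$. Call it $\pi(s)$.

Let $s'>s$ also be good. For each $M$, choose $y\in B+M\mathbf 1_S$ so that $\Phi$ is differentiable at both $y$ and $y'=y+(s'-s)\mathbf e_i$. Convexity gives $\lambda_i(y)\le\lambda_i(y')$. By (5), letting $M\to\infty$ gives $\pi(s)\le\pi(s')$. Set $h_{ij}=\pi/(1-\pi)$ and extend it monotonically to all $s$. □

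**Lemma 7** *If there is no reversal and at least three sinks are critical, then $\Phi$ is an exponential mean.*

**Proof:** Call a pair of critical sinks *mixed* if $0<h_{ij}<\infty$ on a set of positive measure.

(Case 1) No pair is mixed. Then $\lambda(x)$ is a unit vector for a.e. $x$. The function $\Phi$ is the supremum of its tangent planes at these points, so it has the form $\max_{i\in Z}(x_i-b_i)$.

(Case 2) Some pair is mixed, say $0<h_{12}<\infty$ on a set $I$ of positive measure. Let 3 denote any other critical sink. By (5) and Fubini's theorem, for a.e. $(s,t)$ there is a point with

$$x_1-x_2=s,\qquad x_2-x_3=t,\qquad\lambda_1+\lambda_2+\lambda_3>0,$$

that avoids the exceptional null sets of Lemma 6. For $s\in I$, the weights $\lambda_1$ and $\lambda_2$ there are both positive or both zero. In either case

$$h_{13}(s+t)=h_{12}(s)\,h_{23}(t)\qquad\text{for a.e. }(s,t)\in I\times\mathbb R. \tag{6}$$

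The zero set of $h_{23}$ is a lower half-line, with endpoint $t_0\in[-\infty,\infty]$. By (6), the corresponding endpoint for $h_{13}$ equals $s+t_0$ for more than one $s$. Thus $t_0$ is infinite. If $t_0=+\infty$, then $\lambda_2=0$ a.e., which is impossible for a critical sink. Hence $h_{23}>0$.

The same argument applies to the set where $h_{23}=\infty$, using that sink 3 is critical. So $h_{23}$, and with it $h_{13}$, is finite and positive everywhere. Repeating the argument from these new mixed pairs gives the same conclusion for every critical pair. In particular, (6) holds a.e. in $\mathbb R^2$ for every critical triple.

The functions $\log h_{ij}$ are monotone, hence locally integrable. Take logarithms in (6) and apply $\partial_s\partial_t$ in the sense of distributions. This shows that $\log h_{13}$ is affine, and then that $\log h_{12}$ and $\log h_{23}$ are affine with the same slope. All pairs therefore share one slope $\beta\ge0$.

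It follows that, a.e., $\lambda_i(x)$ is proportional to $\mu_ie^{\beta x_i}$ on the critical sinks, for positive constants $\mu_i$ with sum 1. So $\Phi$ has the same gradient a.e. as the first or second function in (2). Both are Lipschitz and vanish at 0, so they are equal. □

### 4.4 Width Sets with a Gap

When a long segment jumps across a gap in $\Omega$, its sink becomes less urgent. A probe on the same path then jumps the other way.

**Lemma 8** *If $\Omega$ is not an interval and the mean $\Phi$ is not a weighted sum, there is a reversal.*

**Proof:** Some function $g(y)=\Phi(x^0+y\mathbf e_i)$ is not affine. Otherwise the slopes on parallel lines would agree, because $\Phi$ is Lipschitz, and $\Phi$ would be affine.

After moving $x^0$, choose $a>0$ so that $g$ is not affine on $[a/v,a/u]$. Let $\bar\lambda$ be its chord slope on this interval, $\lambda^-$ its right derivative at $a/v$, and $\lambda^+$ its left derivative at $a/u$. We can choose $\sigma$ and $\sigma'$ with

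$$\lambda^-a<\sigma<\bar\lambda a<\sigma'<\lambda^+a .$$

Consider the following function on $\Omega^2$:

$$G_\sigma(w_1,w_2)=\sigma(w_1+\varepsilon w_2)+g\big(a/w_1+\varepsilon a/w_2\big).$$

At $\varepsilon=0$ it is convex in $w_1$. Since $uv=1$, its value at $v$ minus its value at $u$ is $(\sigma-\bar\lambda a)(v-u)$. Hence, for small $\varepsilon$, all minimizers of $G_\sigma$ have $w_1\ge v$, and all minimizers of $G_{\sigma'}$ have $w_1\le u$.

For $\sigma'$, the argument of $g$ then exceeds $a/u$, where the slope is at least $\lambda^+$. If $w_2\le u$, raising it to $v$ changes $G_{\sigma'}$ by at most

$$\varepsilon(v-w_2)\Big(\sigma'-\frac{\lambda^+a}{vw_2}\Big)<0.$$

So every minimizer has $w_2\ge v$.

For $\sigma$, the argument of $g$ is at most $a/v+O(\varepsilon)$. For small $\varepsilon$, the slope there is at most some $\lambda^*<\sigma/a$. If $w_2\ge v$, lowering it to $u$ changes $G_\sigma$ by at most

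$$\varepsilon(w_2-u)\Big(\frac{\lambda^*a}{uw_2}-\sigma\Big)<0.$$

So every minimizer has $w_2\le u$.

Fix such an $\varepsilon$. Attach $N_i$, with load $a/\eta$, through two consecutive segments of lengths $\eta$ and $\varepsilon\eta$. Put the other sinks at the source and set $q=-x^0$. For drivers $\sigma/\eta$ and $\sigma'/\eta$, the objectives are $G_\sigma$ and $G_{\sigma'}$, up to constants and uniform errors $O(\eta^2)$. For small $\eta$, the second segment gives a reversal. □

Lemmas 4 and 7 prove necessity in Theorem 1(a), and Lemmas 4 and 8 prove it in Theorem 1(b). This completes the proof of Theorem 1. □

## 5 Consequences for Simultaneous Driver and Wire Sizing

In Sections 5.1 and 5.2, $\Omega$ is an interval, $\Phi$ is any measure permitted by Theorem 1(a), and $\theta=\Phi(\tau-q)$. The main case is the maximum lateness.

### 5.1 Trade-Off between Lateness and Power

**Theorem 3** *Fix a driver resistance $R>0$. For any feasible bound $B$, the assignment of least capacitance subject to $RC+\theta\le B$ is $\mathcal W(\tilde R)$ for some $\tilde R\in[R,\infty]$. Lowering $B$ to another feasible value never narrows a wire.*

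**Proof:** By convex separation, the optimum minimizes $aC+b(RC+\theta)$ for some $a,b\ge0$, not both zero. It is therefore $\mathcal W(R+a/b)$. By Theorem 2, any two such assignments are comparable, and the one for the lower bound has at least as much capacitance. □

Now let the net be driven by $k$ cascaded drivers, of positive real sizes $d_1=1,d_2,\dots,d_k$. Omitting constants, the combined objective of [5], with $\Phi$ in place of the weighted sum, is

$$obj_\alpha=\alpha P+R_{\min}C_g\sum_{i<k}\frac{d_{i+1}}{d_i}+R_{\min}\frac{C}{d_k}+\theta,\qquad P=L_d\sum_i d_i+L_c\,C. \tag{7}$$

Here $P$ is the power, $\alpha\ge0$ is its price, and $R_{\min},C_g,L_d,L_c$ are positive constants.

Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum. For positive numbers,

$$\frac{a\vee a'}{b\vee b'}+\frac{a\wedge a'}{b\wedge b'}\le\frac ab+\frac{a'}{b'}. \tag{8}$$

**Theorem 4** *Fix $k$, and let $S$ and $S'$ be optimal designs for prices $\alpha<\alpha'$. Every driver and every wire is at least as large in $S$ as in $S'$.*

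**Proof:** The wires of $S$ are $\mathcal W(R_{\min}/d_k+\alpha L_c)$, and similarly for $S'$. By Theorem 2, the two wire assignments are comparable. Thus $S\vee S'$ and $S\wedge S'$ use these same two assignments, with capacitances $C\vee C'$ and $C\wedge C'$. The sum of the $\theta$ terms is unchanged. Applying (8) to the ratios in (7) gives

$$obj_\alpha(S\vee S')+obj_{\alpha'}(S\wedge S')\le obj_\alpha(S)+obj_{\alpha'}(S')-(\alpha'-\alpha)\big(P(S')-P(S\wedge S')\big).$$

Optimality forces $P(S')=P(S\wedge S')$. Since $P$ is strictly increasing, $S'=S\wedge S'$. □

### 5.2 Lower and Upper Bound Computation

For $\alpha=0$, the best last driver for a load $C$ has size $(C/C_g)^{1-1/k}$ [5, Theorem 1]. The LU-Bound algorithm of [5] alternates this choice with optimal wire sizing:

$$\mathcal W_{j+1}=\mathcal W\Big(R_{\min}\big(C(\mathcal W_j)/C_g\big)^{-(1-1/k)}\Big).$$

**Theorem 5** *Let $\mathcal W^*$ be the wires of an optimal $k$-stage design for $\alpha=0$. If $\mathcal W_0$ has minimum widths, then $\mathcal W^*$ dominates every iterate. If $\mathcal W_0$ has maximum widths, then every iterate dominates $\mathcal W^*$. Both sequences converge to $\mathcal W^*$, and*

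$$\Big|\log\frac{C(\mathcal W_j)}{C(\mathcal W^*)}\Big|\le\Big(1-\frac1k\Big)^j\log\frac{w_{\max}}{w_{\min}} .$$

**Proof:** The assignment $\mathcal W^*$ is a fixed point of the iteration. The iteration preserves dominance by Theorem 2, which gives both bounds.

Let $V(R)=\min(RC+\theta)$. Since the minimizer is unique, $V'(R)=C(\mathcal W(R))$. The function $V(e^y)$ is a partial minimum of a jointly convex function, so it is convex. Hence $R\,C(\mathcal W(R))$ is nondecreasing, while $C(\mathcal W(R))$ is nonincreasing. Thus $\log C(\mathcal W(R))$ is 1-Lipschitz in $\log R$.

Each iteration therefore multiplies the error in $\log C$ by at most $1-1/k$. The initial error is at most $\log(w_{\max}/w_{\min})$. Together with dominance, convergence of $C$ implies convergence of every width. □

### 5.3 Examples

By Theorem 1, each of the following objectives has a reversal for every width set:

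- the average of the $j$ largest latenesses, for $1<j<m$;
- the maximum lateness plus the average lateness, for $m\ge3$;
- the maximum lateness plus the total tardiness $\sum_i\max(x_i,0)$, for $m\ge2$.

After normalization, the first two are piecewise linear means that are not of the form (2). The third is not a mean.

With discrete widths, a reversal for the maximum lateness needs no extreme parameters. Take $\Omega=\{1,2,4\}$ and $f=0$. Attach a sink with load 2 and deadline $15/4$ through two unit segments, of widths $w_1$ and $w_2$ from the source. Put a second sink, with deadline 0, at the source. Up to a constant, the objective is

$$R(w_1+w_2)+\max\Big(0,\ \frac{w_2+2}{w_1}+\frac2{w_2}-\frac{11}4\Big).$$

| $(w_1,w_2)$ | $(1,1)$ | $(1,2)$ | $(2,1)$ | $(2,2)$ | $(1,4)$ | $(4,1)$ | others |
|---|---|---|---|---|---|---|---|
| $R=0.3$ | 2.85 | 3.15 | 1.65 | **1.45** | 5.25 | 1.50 | $\ge1.80$ |
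| $R=0.2$ | 2.65 | 2.85 | 1.35 | 1.05 | 4.75 | **1.00** | $\ge1.20$ |

Table 1: Objective values. The stronger driver halves the optimal width of the second segment.

## 6 Conclusion and Future Work

Among the measures of Definition 1, the weighted sum used by Cong and Koh is the only one for which the DS/WS relation holds on all nets with a discrete library. With interval widths, the relation extends to the log-sum-exp means and the maximum lateness. When three or more sinks are critical, it extends to nothing else.

The necessity proofs choose topologies, lengths and deadlines freely. We have not classified the measures that work on one fixed topology, where Theorem 2 gives a larger sufficient class, or on nets whose segments all have the same length. It would also be useful to know how much of Theorem 4 survives when the tree contains repeaters.

## Appendix: Weighted Sums

We verify that the relation of [5, Theorem 5] holds for arbitrary segment lengths and any compact $\Omega$.

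**Proof:** By (1), a weighted sum of wire delays is a sum of functions of one width each and of nonnegative multiples of ratios $w_{E'}/w_E$. Let $J_R$ be the objective for driver $R$, and let $\mathcal W,\mathcal W'$ be optimal for $R<R'$. Since $C$ is affine in the widths, (8) gives

$$J_R(\mathcal W\vee\mathcal W')+J_{R'}(\mathcal W\wedge\mathcal W')\le J_R(\mathcal W)+J_{R'}(\mathcal W')-(R'-R)\big(C(\mathcal W')-C(\mathcal W\wedge\mathcal W')\big).$$

Optimality forces $C(\mathcal W')=C(\mathcal W\wedge\mathcal W')$, so $\mathcal W$ dominates $\mathcal W'$. □
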